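# A SHORT PROOF OF A CORRECTED ERROR EXPONENT THEOREM FOR SCALABLE SENSOR ISOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the main theorem of Sihag and Tajer on isolating anomalous sensors. That theorem asserts that a rule built from sensor-level likelihood ratios has the same error exponent as the optimal rule, and gives a formula for the exponent. As printed, both assertions are false in general. This paper provides counterexamples and an elementary, self-contained proof of a corrected theorem. When several sensors may be anomalous, the printed statement is proved for exactly those positive noise densities for which it holds under all priors and channels. These include all centered symmetric unimodal densities. When only one sensor is anomalous, the formula is corrected, and the analogous characterization is proved for sensors with a common anomalous noise density. With known signal offsets, both rules attain the corrected exponent for all positive densities.

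***Index Terms*—** Anomaly isolation, Chernoff information, error exponent, nuisance parameter.

## 1. INTRODUCTION

### 1.1. Overview

Consider $n\ge2$ sensors, each collecting $k$ measurements of a random vector $\boldsymbol X$ with prior $\pi$. Sensor $v$ reports $\boldsymbol Y_v\triangleq[Y_v^1,\dots,Y_v^k]$, where

$$Y_v^j=h_v(\boldsymbol X)+N_v^j. \tag{1}$$

The noise has density $g_0$ at a normal sensor and $\bar g_v$ at an anomalous one. Isolation means identifying the set $S$ of anomalous sensors, given that $1\le|S|\le K\le n$.

The main result of [1] is its Theorem 4, read together with its Theorem 3. It states that the optimal rule and a rule based on marginal likelihood ratios both have the error exponent

$$E^0\triangleq\begin{cases}\min_{i\ne j}\,[C(\bar g_i,g_0)+C(g_0,\bar g_j)],&K=1,\\ \min_i C(\bar g_i,g_0),&K>1,\end{cases} \tag{2}$$

where $C(p,q)\triangleq-\log\min_{s\in[0,1]}\int p^{1-s}q^s$ is the Chernoff information, which is symmetric in $p$ and $q$. This statement cannot be proved as printed. Formula (2) fails in the first example of [1] itself, and the marginal rule need not even be consistent (Section 5). Our aim is a simple proof of a correct version.

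### 1.2. Relevant Studies

No proofs are printed in [1]. The route indicated there bounds the error probability between two error probabilities in which $\boldsymbol X$ is fixed. We do not use that lemma. The framework is developed further in [2].

For fully known distributions, the binary error exponent is found in [3], and the minimum pairwise Chernoff formula for multiple hypotheses is given in [4]. The closest study is [5], which applies that formula to outlying sequences over finite alphabets. Our corrected constant for $K=1$ is the one obtained there for known distributions. Composite hypotheses are studied in [6], where the worst-case Chernoff information is derived by random field and change-of-measure methods. That analysis needs smoothness, tail conditions on the scores, and compactness or localization.

Our tools are classical. The tilting in Lemma 1 follows [3, 7]. Covering a family by small convex sets and tensorizing, as in Lemma 2, is the method of Le Cam and Birgé; see [8]. The joint detection and estimation problem of Section 3 extends [9] and is treated in [2] through an auxiliary convex program. We use the separation argument of [10] and the extreme point argument of [11].

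### 1.3. Contributions

Theorem 2 is the corrected main theorem. Its proof bounds the error of every rule from below, bounds the error of the marginal rule from above, and traps the optimal rule between the two.

The main simplification is that the upper bound involves only single-sensor quantities, although the sensors are dependent through $\boldsymbol X$. For $K>1$, the marginal rule can fail only if one of $n$ local binary tests fails. Thus the proof needs no comparison of all pairs of candidate sets, no multiple-hypothesis theorem, and no large deviations theorem. Lemma 2 is needed only when the offsets $h_v(\boldsymbol X)$ are unknown. It assumes no smoothness, moments, or compactness.

For $K=1$ with unknown offsets and different anomalous densities, we obtain only bounds on the exponents. Example 3 shows that the claimed optimality can fail in this case even for centered Gaussian noise. For completeness, we also give a short proof of the joint detection and estimation theorem [1, Theorem 1], assuming finite Bayes risks.

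## 2. PARAMETER ESTIMATION MODEL

Let $S_1,\dots,S_T$ be the nonempty sets of at most $K$ sensors, and let $S_0\triangleq\emptyset$. Hypothesis $\mathsf H_i$ states that $S=S_i$. It has prior probability $\epsilon_i>0$, and $w_i\triangleq\epsilon_i/(1-\epsilon_0)$ for $i\geq 1$. The vector $\boldsymbol X$ is independent of $S$. Given both, the noise variables in (1) are independent with the stated densities. Under $\mathsf H_i$, the density of $\boldsymbol Y\triangleq[\boldsymbol Y_1,\dots,\boldsymbol Y_n]$, averaged over $\boldsymbol X$, is $f_i$.

We read the full-support assumption of [1] as strict positivity of $g_0$ and the $\bar g_v$. The marginal densities of $\boldsymbol Y_v$ in the normal and anomalous states are

$$f_v^0(\boldsymbol y)=\mathbb E\prod_{j=1}^k g_0(y_j-h_v(\boldsymbol X)),\qquad f_v^1(\boldsymbol y)=\mathbb E\prod_{j=1}^k \bar g_v(y_j-h_v(\boldsymbol X)).$$

The model is fixed as $k\to\infty$. A rule has exponent $E$ if its error probability is $e^{-kE+o(k)}$.

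## 3. OPTIMAL DECISION RULES

This section is independent of the rest of the paper. Fix a non-negative estimation cost. Assume that a measurable estimator $\hat{\boldsymbol X}_i(\boldsymbol Y)$ minimizes the posterior cost under $\mathsf H_i$, and that the minimum $c_i(\boldsymbol Y)$ satisfies $\int c_if_i<\infty$.

A randomized rule $\boldsymbol\delta$ selects $\mathsf H_i$ with probability $\delta_i(\boldsymbol Y)$. Let $J_i$ be the expected cost under $\mathsf H_i$ given that $\mathsf H_i$ is selected, with $J_i\triangleq0$ if $\int\delta_if_i=0$. The problem is to minimize $J\triangleq\max_iJ_i$ over rules and estimators, subject to

$$\mathsf P_{\rm md}\triangleq\sum_{i=1}^Tw_i\int(1-\delta_i)f_i\le\beta,\qquad \mathsf P_{\rm fa}\triangleq\int(1-\delta_0)f_0\le\alpha .$$

Assume that the constraints are feasible, and let $u$ be the infimum of $J$.

**Theorem 1.** *The estimators $\hat{\boldsymbol X}_i$ are optimal, and a deterministic optimal rule exists. There are non-negative $\ell_0,\dots,\ell_{T+2}$ with sum $1$ such that every optimal rule selects, almost everywhere, only indices minimizing*

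$$A_i\triangleq\ell_if_i\,(c_i-u)+\ell_{T+1}\sum_{j\ge1,\ j\ne i}w_jf_j+\ell_{T+2}f_0\,\mathbf 1\{i\ge1\}.$$

*Proof.* The cost $J_i$ is an average of the posterior cost with weight $\delta_if_i$, so $\hat{\boldsymbol X}_i$ minimizes it. With these estimators and $\lambda\ge0$, a rule is feasible with $J\le\lambda$ exactly when every coordinate of

$$\Phi_\lambda(\boldsymbol\delta)\triangleq\Big(\big[\textstyle\int\delta_if_i(c_i-\lambda)\big]_{i=0}^T,\ \mathsf P_{\rm md}-\beta,\ \mathsf P_{\rm fa}-\alpha\Big)$$

is non-positive. For $\lambda>u$, the sets $\{\Phi_\lambda\le0\}$ are nonempty, nested, and weak-* compact in $(L^\infty)^{T+1}$. Their intersection $D=\{\Phi_u\le0\}$, the set of optimal rules, is therefore nonempty, compact, and convex.

The range of $\Phi_u$ is convex. It misses the open negative orthant, since otherwise some feasible rule would have $J<u$. Separation gives a probability vector $\boldsymbol\ell$ such that, for every rule,

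$$0\le\boldsymbol\ell\cdot\Phi_u(\boldsymbol\delta)=\int\sum_i\delta_iA_i-\ell_{T+1}\beta-\ell_{T+2}\alpha .$$

Rules in $D$ attain equality. Hence they minimize the integral and select only minimizers of $A_i$.

Finally, $D$ has an extreme point $\boldsymbol\delta$ by the Krein–Milman theorem. If it is not deterministic, then $\delta_i,\delta_j\ge\varepsilon>0$ on a set of positive measure, for some $i\ne j$. Split this set into $T+4$ pieces of positive measure. Since $\Phi_u$ has $T+3$ coordinates, there is a nonzero step function $z$ on these pieces, with $|z|\le\varepsilon$, such that replacing $(\delta_i,\delta_j)$ by $(\delta_i\pm z,\delta_j\mp z)$ preserves $\Phi_u$. This contradicts extremality. ∎

## 4. SCALABLE DECISION RULES

### 4.1. Isolating Anomalous Sensors

From now on, probabilities are conditional on $S\ne\emptyset$. The optimal isolation rule maximizes $w_if_i(\boldsymbol Y)$, because this maximizes the integrand of the success probability $\int\sum_i\delta_iw_if_i$. Denote its error probability by $\mathsf P_{\rm opt}$.

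Define $\eta_v\triangleq\mathbb P(v\in S)\in(0,1)$ and

$$\Lambda_v\triangleq\frac{f_v^1(\boldsymbol Y_v)}{f_v^0(\boldsymbol Y_v)},\qquad \mathsf{LR}_v\triangleq\frac{\eta_v}{1-\eta_v}\Lambda_v .$$

The scalable rule of [1] selects a set among $S_1,\dots,S_T$ maximizing $\prod_{v\in S_i}\mathsf{LR}_v$, with ties broken arbitrarily. Denote its error probability by $\mathsf P_{\rm sc}$.

To account for an unknown offset, define

$$\rho_v(s,t)\triangleq\int g_0(y)^{1-s}\,\bar g_v(y-t)^s\,dy,$$

$$C_v(t)\triangleq-\log\min_{s\in[0,1]}\rho_v(s,t),\qquad B_v(t)\triangleq-\log\rho_v(\tfrac12,t).$$

Let $C_v^*$ and $B_v^*$ be the infima of these functions over $t\in\mathbb R$, and set

$$E^+\triangleq\begin{cases}\min_{i\ne j}C(\bar g_i\otimes g_0,\ g_0\otimes\bar g_j),&K=1,\\ \min_iC_i(0),&K>1,\end{cases}\qquad E^-\triangleq\begin{cases}\min_{i\ne j}(B_i^*+B_j^*),&K=1,\\ \min_iC_i^*,&K>1.\end{cases}$$

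For $K>1$, $E^+$ is the printed value $E^0$. For $K=1$,

$$C(\bar g_i\otimes g_0,\ g_0\otimes\bar g_j)=-\log\min_s\rho_i(1-s,0)\,\rho_j(s,0). \tag{3}$$

Formula (2) minimizes the two factors separately, so $E^+\le E^0$.

### 4.2. Bounds on the Overlap of Densities

**Lemma 1.** *For positive densities $p,q$ on $\mathbb R^d$, there is $\sigma<\infty$ such that, for all $k$,*

$$\int\min(p^{\otimes k},q^{\otimes k})\ge e^{-kC(p,q)-\sigma\sqrt k}.$$

*Proof.* Assume that $p\ne q$, since otherwise the claim is trivial. Put $L\triangleq\log(q/p)$ and $M(s)\triangleq\int pe^{sL}$. This Laplace transform is continuous on $[0,1]$ and smooth inside, and $M(0)=M(1)=1>M(\frac12)$. Hence it has an interior minimizer $s$. Under the density $\tilde p\triangleq pe^{sL}/M(s)$, the variable $L$ has mean $M'(s)/M(s)=0$ and finite variance $\sigma^2$. With $L_k\triangleq\sum_jL(y_j)$, Jensen's inequality gives

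$$\int\min(p^{\otimes k},q^{\otimes k})=M(s)^k\,\tilde{\mathbb E}\min\big(e^{-sL_k},e^{(1-s)L_k}\big)\ge M(s)^k\,\tilde{\mathbb E}e^{-|L_k|}\ge M(s)^ke^{-\sigma\sqrt k}.\quad∎$$

For probability measures $\mu,\nu$ on $\mathbb R$, define the mixtures

$$F(\boldsymbol y)\triangleq\int\prod_{j=1}^kg_0(y_j-\theta)\,\mu(d\theta),\qquad G(\boldsymbol y)\triangleq\int\prod_{j=1}^k\bar g_v(y_j-\theta)\,\nu(d\theta). \tag{4}$$

Let $m_v\triangleq\sup_{\mu,\nu}\int\min(F,G)$ and $b_v\triangleq\sup_{\mu,\nu}\int\sqrt{FG}$.

**Lemma 2.** *We have $m_v\le e^{-kC_v^*+o(k)}$ and $b_v\le e^{-kB_v^*+o(k)}$.*

*Proof.* For the first claim, let $\phi(x,y)=\min(x,y)$ and fix $r>e^{-C_v^*}$. For the second, let $\phi(x,y)=\sqrt{xy}$ and fix $r>e^{-B_v^*}$. In both cases $\phi$ is homogeneous, is nondecreasing and subadditive in each argument, and is at most $\sqrt{xy}$. Moreover, for each $t$ there is $s\in(0,1)$ with $\rho_v(s,t)<r$ and $\phi(x,y)\le x^{1-s}y^s$. It suffices to show that $\int\phi(F,G)=O(r^k)$ uniformly in $\mu,\nu$.

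*Concentrated mixtures.* Fix $t$ and its $s$. Suppose that $\mu$ and $\nu$ are carried by small neighborhoods of $0$ and $t$. Under $F$ and $G$, the conditional densities $p,q$ of a sample given the earlier ones are mixtures of shifts from the same neighborhoods. Subadditivity of powers and Hölder's inequality give

$$\int p^{1-s}q^s\le\rho_v(s,t)+\|p-g_0\|_1^{1-s}+\|q-\bar g_v(\cdot-t)\|_1^s .$$

Translation is continuous in $L^1$. So for small enough neighborhoods, independent of $k$ and of the earlier samples, the right side is at most $r$. Integrating $F^{1-s}G^s$ over $y_k,\dots,y_1$ in turn yields

$$\int\phi(F,G)\le r^k. \tag{5}$$

Choose $R$ such that $g_0$ and $\bar g_v$ each have mass at most $r^4/4$ outside $[-R,R]$. By translation invariance and compactness of $[-2R,2R]$, there is $\Delta>0$ such that (5) holds whenever $\mu$ and $\nu$ are carried by intervals of length $\Delta$ at distance at most $2R$.

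*General mixtures.* Call $\theta$ central for $\boldsymbol y$ if more than half of the $y_j$ lie within $R$ of it. Any two central points are within $2R$ of each other. Let $F',G'$ be the integrals (4) restricted to central $\theta$. A union bound over subsets of the samples shows that $F-F'$ and $G-G'$ have mass at most $2^k(r^4/4)^{k/2}=r^{2k}$. By subadditivity and the Cauchy–Schwarz inequality,

$$\int\phi(F,G)\le2r^k+\int\phi(F',G').$$

Partition $\mathbb R$ into intervals $I_l$ of length $\Delta$, split $F'$ and $G'$ accordingly, and use subadditivity again. Two pieces whose intervals are more than $2R$ apart are never positive at the same $\boldsymbol y$, so they contribute zero. By homogeneity and (5), any other pair contributes at most $(\mu(I_l)+\nu(I_{l'}))r^k$. Each interval is within $2R$ of at most $N$ intervals, where $N$ depends only on $R/\Delta$. Hence $\int\phi(F,G)\le(2+2N)r^k$. ∎

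### 4.3. Error Exponents

**Theorem 2.** *Under the model of Section 2, the following hold.*

*(i) For every prior $\pi$ and all channels $h_v$,*

$$e^{-kE^+-O(\sqrt k)}\le\mathsf P_{\rm opt}\le\mathsf P_{\rm sc}\le e^{-kE^-+o(k)}.$$

*(ii) If the offsets $h_v(\boldsymbol X)$ are known constants, both rules have exponent $E^+$.*

*(iii) Suppose that $K>1$, or that $K=1$ and $\bar g_1=\dots=\bar g_n$. Then both rules have exponent $E^+$ for all priors and channels if and only if $E^-=E^+$. This equality holds whenever all the noise densities are even and nonincreasing on $[0,\infty)$.*

*Proof.* **Lower bound.** Let $p_{S,\boldsymbol\theta}$ be the joint density of one measurement from each sensor, given $S$ and the offset vector $\boldsymbol\theta$. For any rule, let $e(S,\boldsymbol\theta)$ be its conditional error probability. For $S\ne S'$, every decision is wrong for at least one of the two sets, so

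$$e(S,\boldsymbol\theta)+e(S',\boldsymbol\theta')\ge\int\min\big(p_{S,\boldsymbol\theta}^{\otimes k},\,p_{S',\boldsymbol\theta'}^{\otimes k}\big). \tag{6}$$

Take $\boldsymbol\theta'=\boldsymbol\theta$. The right side is then independent of $\boldsymbol\theta$. Using indices that attain $E^+$, choose $(S,S')=(\{i\},\{j\})$ if $K=1$, and $(S,S')=(\{j\},\{i,j\})$ with any $j\ne i$ if $K>1$. Common factors integrate to one, so the two densities have Chernoff information $E^+$. Average (6) over $\boldsymbol X$ and apply Lemma 1. Since both sets have positive prior probability, the lower bound in (i) follows.

**Upper bound for $K>1$.** If $\mathsf{LR}_v>1$ for all $v\in S$ and $\mathsf{LR}_v<1$ for all $v\notin S$, the scalable rule returns $S$. A union bound, with a factor $2$ for ties, gives

$$\mathsf P_{\rm sc}\le2\sum_v\int\min\big((1-\eta_v)f_v^0,\ \eta_vf_v^1\big)\le2\sum_v\int\min(f_v^0,f_v^1).$$

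For known offsets, the last integral is at most $\min_s\rho_v(s,0)^k$, which proves (ii). In general it is at most $m_v$, and Lemma 2 proves (i).

**Upper bound for $K=1$.** If $S=\{i\}$, an error requires $\mathsf{LR}_j\ge\mathsf{LR}_i$ for some $j\ne i$. Work conditionally on $S=\{i\}$. For $s\in[0,1]$, Markov's inequality and independence given $\boldsymbol X$ yield

$$\mathbb P(\mathsf{LR}_j\ge\mathsf{LR}_i)\le O(1)\,\mathbb E[aa'],\qquad a\triangleq\mathbb E[\Lambda_j^s\mid\boldsymbol X],\quad a'\triangleq\mathbb E[\Lambda_i^{-s}\mid\boldsymbol X].$$

For known offsets, $aa'=[\rho_j(s,0)\rho_i(1-s,0)]^k$, and (3) proves (ii).

In general, take $s=\frac12$, so that $0<\mathbb Ea^2\le\mathbb E\Lambda_j=1$. Let $p_{\boldsymbol X}$ be the density of $\boldsymbol Y_j$ given $\boldsymbol X$, and put $F_l\triangleq\mathbb E[a^lp_{\boldsymbol X}]$ for $l=0,1,2$. Then $F_0=f_j^0$, and $F_1^2\le F_0F_2$ by the Cauchy–Schwarz inequality. Since $F_2/\mathbb Ea^2$ is a mixture of the form (4),

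$$\mathbb Ea^2=\int F_1\sqrt{f_j^1/F_0}\le\int\sqrt{F_2f_j^1}\le b_j\sqrt{\mathbb Ea^2}.$$

Thus $\mathbb Ea^2\le b_j^2$. Exchanging the normal and anomalous densities gives $\mathbb E(a')^2\le b_i^2$. Therefore $\mathbb E[aa']\le b_ib_j$, and Lemma 2 proves (i).

**Part (iii).** Sufficiency follows from (i). For necessity, suppose that $E^-<E^+$, and let $\boldsymbol e_i$ denote the $i$th unit vector.

- If $K>1$, choose $i,t$ with $C_i(t)<E^+$, and any $j\ne i$. The densities $p_{\{j\},\boldsymbol 0}$ and $p_{\{i,j\},t\boldsymbol e_i}$ have Chernoff information $C_i(t)$.
- If $K=1$, the densities $p_{\{1\},t\boldsymbol e_1}$ and $p_{\{2\},t\boldsymbol e_2}$ have Chernoff information $-\log\min_s\rho_1(1-s,t)\rho_1(s,t)$. This equals $2B_1(t)$ by the Cauchy–Schwarz inequality. In particular $E^+=2B_1(0)$, and we can choose $t$ with $2B_1(t)<E^+$.

In either case, choose channels under which each of the two offset vectors occurs with positive probability. By (6) and Lemma 1, no rule attains $E^+$.

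Finally, if the densities are even and nonincreasing on $[0,\infty)$, the superlevel sets of $g_0^{1-s}$ and $\bar g_v^s$ are centered intervals. Shifting one such interval cannot enlarge its intersection with another. Integrating over the two levels gives $\rho_v(s,t)\le\rho_v(s,0)$. Hence $C_v^*=C_v(0)$ and $B_v^*=B_v(0)$, so $E^-=E^+$. ∎

## 5. CASE STUDY

Three examples show why the printed theorem must be changed. Each has two sensors and equally likely anomalous sets. We use the Gaussian identity

$$-\log\int\mathcal N(0,1)^{1-s}\,\mathcal N(0,V)^s=\tfrac s2\log V+\tfrac12\log(1-s+s/V). \tag{7}$$

**Example 1 (the constant for $K=1$).** The setting of Fig. 1 in [1] has $K=1$, $g_0=\mathcal N(0,2)$, and $\bar g_1=\bar g_2=\mathcal N(0,4)$. By Theorem 2(iii) and (7) with $V=2$, both rules have exponent $\frac12\log\frac98\approx0.0589$. This confirms the agreement observed there. However, the derivative of (7) at $s=\frac12$ is $\frac12\log2-\frac13\ne0$. The printed value $E^0\approx0.0597$ is therefore strictly larger.

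**Example 2 (failure of consistency).** Let $K\in\{1,2\}$, $X\sim\mathcal N(0,1)$, $h_v(X)=vX$, $g_0=\mathcal N(0,1)$, and $\bar g_v=\mathcal N(1,1)$. In terms of the sample means $\bar Y_v$,

$$\log\Lambda_v=\frac{\bar Y_v-1/2}{v^2+1/k}.$$

Under $S=\{2\}$, these converge to $X-\frac12$ and $\frac X2+\frac18$. If $X>\frac54$, the scalable rule eventually prefers $\{1\}$ to $\{2\}$. Hence $\liminf_k\mathsf P_{\rm sc}>0$.

In contrast, $2\bar Y_1-\bar Y_2$ is Gaussian with variance $5/k$. Its mean is $2$, $-1$, or $1$ under $\{1\}$, $\{2\}$, or $\{1,2\}$, respectively. Selecting the nearest mean shows that $\mathsf P_{\rm opt}\le2e^{-k/40}$.

**Example 3 (different anomalous densities).** Let $K=1$, $V=e^{16}$, $g_0=\mathcal N(0,1)$, $\bar g_1=\mathcal N(0,1/V)$, and $\bar g_2=\mathcal N(0,V)$. Let $Z$ be a function of $\boldsymbol X$ with

$$\mathbb P(Z=12m)=c\,m^{-2},\qquad \mathbb P(Z=12m+6)=c\,e^{-9m},\qquad m\ge1,$$

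where $c$ normalizes the distribution. Take $h_1=Z/\sqrt V$ and $h_2=Z$, and multiply the data of sensor 1 by $\sqrt V$. Both sensors then observe $Z$ in noise of variance $1$ under $S=\{1\}$, and of variance $V$ under $S=\{2\}$.

Removing the sample means leaves $2(k-1)$ independent Gaussian coordinates that do not depend on $Z$. Their likelihood ratio test has error at most $e^{-2(k-1)C_2(0)}$. With Theorem 2(i), the optimal exponent is thus $E^+=E^0=2C_2(0)$. This exceeds $12$, by (7) at $s=15/16$.

Now consider the event that $S=\{1\}$, $Z=12k+6$, and both sample means are within $1$ of $Z$. Its probability is at least a constant times $e^{-9k}$. At either sensor, divide the two marginal likelihoods by $(2\pi)^{-k/2}e^{-W/2}$, where $W$ is the centered sum of squares. On this event, the result for variance $1$ is at most $ce^{-9k}+e^{-25k/2}$. The result for variance $V$ is at least $ck^{-2}e^{-8k-49k/(2V)}$, from the atom at $12k$. For large $k$, both sensors favor variance $V$, and the scalable rule errs. Hence $\limsup_k-\frac1k\log\mathsf P_{\rm sc}\le9<E^+$.

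## 6. CONCLUSION

We have proved a corrected form of the asymptotic optimality theorem of [1] by reducing it to single-sensor overlap bounds. The corrected exponent $E^+$ is always attained when the offsets are known. For $K>1$, and for $K=1$ with a common anomalous density, it is attained under all priors and channels exactly when $E^-=E^+$. The unrestricted statement is false. When $E^-<E^+$ and the offsets are unknown, we have bounded the exponents but have not determined them for each individual prior.
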